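**Letter**

Claude

*Autonomous unpublished manuscript*

# Near-Optimal Rates for Distributed Nash Equilibrium Seeking Over Block-I.I.D. Random Graphs

Dear Editor,

How many communication rounds does a Nash equilibrium (NE) cost on a given random network? We answer this question, up to a power of $\log(4B)$, for strongly monotone Lipschitz games whose communication digraph is redrawn independently every $B$ rounds. The law of the digraph is arbitrary, provided that the expected graph is strongly connected. If the condition number $\kappa$ is at least $80B$, a small relative error $\varepsilon$ costs about $(\kappa/v)\ln(1/\varepsilon)$ rounds, where $v$ is given by an explicit variational formula. The upper bound is attained by a constant-step algorithm that knows the law and lets one player coordinate. The lower bound applies, in high dimension, to every gradient-based algorithm. Message sizes are unrestricted in both bounds, and the gap between them does not depend on the number of players.

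In distributed NE seeking, each cost function is private and strategies travel only along the available links. Wireless links are random, but they seldom change at every transmission. A topology tends to persist for a coherence time, during which some players are close together and others are remote or cut off. An algorithm must therefore decide whom to wait for.

Almost sure convergence with vanishing steps was proved by Ma et al. [1] for i.i.d. weight-balanced graphs, and earlier in [2] for gossip. The rate stated in [1] is sublinear, and unbalanced graphs and linear convergence are left open there. Linear rates are available for deterministic time-varying graphs [3], [4]. On a fixed graph, [5] obtains a time constant of order $\kappa^2$. Semi-Markov switching is studied in [6]. Matching upper and lower bounds are known for sums of functions or operators on worst-case networks with a prescribed spectral gap [7], [8], for two reliably connected players [9], and for a common deterministic delay [10].

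These results do not identify the best rate for a prescribed random network. In fact, for large $B$, neither the expected Laplacian nor the waiting-time distributions of the individual players can determine it. We give two networks that share these data and whose values of $v$ differ by a factor of order $B$.

This letter makes three contributions. First, we characterize the optimal rate for every law as above, with any dependence among the links and any number of players (Theorem 3). Second, we give a multi-rate extragradient method in which remote players are consulted less often and unreachable players are frozen (Theorem 1). Third, we prove a lower bound that holds for an arbitrary random graph sequence, without independence or a linear-span restriction (Theorem 2). As a consequence, a slowly redrawn graph can be polynomially faster than every fixed graph in its support.

**Problem formulation:** There are $N\ge2$ players. Player $i$ minimizes $J_i(x_i,x_{-i})$ over a set $\mathcal X_i$ in a Euclidean space. Put $\mathcal X=\prod_i\mathcal X_i$, $F_i=\nabla_{x_i}J_i$ and $F=\mathrm{col}(F_1,\dots,F_N)$. For a set $A$ of players, $\|\cdot\|_A$ and $\langle\cdot,\cdot\rangle_A$ involve only the components belonging to $A$. The projection onto a set $\Omega$ is $P_\Omega$.

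*Assumption 1:* Each $\mathcal X_i$ is nonempty, closed and convex, and may be unbounded. Each $J_i$ is convex and differentiable in $x_i$.

*Assumption 2:* On $\mathcal X$, the map $F$ is $\mu$-strongly monotone and $L$-Lipschitz. We write $\kappa=L/\mu$.

The game then has a unique NE $x^*$, characterized by $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$ [11]. In round $k$, messages cross the edges of a digraph $\mathcal G_k$. The game is fixed before the graphs are drawn.

*Assumption 3:* The rounds form consecutive *blocks* of length $B\ge1$. The digraph is constant in each block, and the digraphs of different blocks are i.i.d. The edges of positive probability form a strongly connected digraph.

A *window* is an interval of rounds. For a window $I$, let $D(I)$ be the set of players $j\ge2$ for which no message can travel from player 1 to $j$ and back within $I$, even with relaying and waiting. Define

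$$\tau=\max_{j\ge2}E\big[\min\{k\in B\mathbb N:\ j\notin D(\{1,\dots,k\})\}\big],$$

so that $B\le\tau<\infty$. For the digraph of one block, let

$$t_j=\min\{\mathrm{dist}(1,j)+\mathrm{dist}(j,1),\,B\}.$$

A *weight vector* is a probability vector $p$ on $\{2,\dots,N\}$. It defines the random variable $\sigma_p=(\sum_jp_jt_j^2)^{1/2}\ge1$.

*Definition 1:* The *speed* of the network is

$$v=\frac1\tau+v_0,\qquad v_0=\inf_p\,E\Big[\frac{\mathbf 1\{\sigma_p\le B/4\}}{\sigma_p}\Big].\tag{1}$$

*Remark 1:* The term $1/\tau$ measures progress across blocks, and $v_0$ measures progress inside them. The latter takes a quadratic mean of latencies over the players, averages its reciprocal over the graphs, and selects the least favorable weights. The model of [1] has $B=1$, in which case $v_0=0$.

An *algorithm* starts from a common point $x(0)\in\mathcal X$. Between rounds, player $i$ may evaluate $F_i$, project onto $\mathcal X_i$ and compute freely. Messages are arbitrary. The algorithm may be randomized, and it knows $\mu$, $L$, $B$ and the law of the graph.

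*Problem 1:* Determine the least number $\mathcal K(\varepsilon)$ of rounds with the following property. For some finite $Q$ and all strategy dimensions, an algorithm with at most $Q$ gradient evaluations provides player 1 with a profile $\hat x$ such that

$$P\{\|\hat x-x^*\|\le\varepsilon\|x(0)-x^*\|\}\ge1/2$$

in every game satisfying Assumptions 1 and 2.

Throughout, $\ell=\lceil\log_2(4B)\rceil$, and $c,C$ denote positive absolute constants. We use two standard facts.

*Lemma 1 ([12], [13]):*

1) For $\lambda>0$, let $\mathcal R(z)$ solve the variational inequality on $\mathcal X$ for the map $x\mapsto F(x)+\lambda(x-z)$. Then $\mathcal R(z)=P_{\mathcal X}[z-F(\mathcal R(z))/\lambda]$ and $\mathcal R(x^*)=x^*$. Moreover, $\mathcal R$ is $(1+\mu/\lambda)^{-1}$-Lipschitz.

2) Let $\Omega$ be closed and convex, $x=P_\Omega[u-\eta h]$ and $u^+=P_\Omega[u-\eta g]$. For every $y\in\Omega$,

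$$2\eta\langle g,x-y\rangle\le\|u-y\|^2-\|u^+-y\|^2-\|x-u\|^2+\eta^2\|g-h\|^2 .$$

**Main results:** We first construct the algorithm. Player 1 stores the iterates and issues requests, and every player relays all messages. Gradients and projections are always computed by their owners.

A *refinement rule* with parameter $\lambda\ge\mu$ is a protocol that runs for a whole number of blocks and stops according to the graphs alone. It converts any $z,y\in\mathcal X$ into a point $y^+\in\mathcal X$ with

$$E\|y^+-\mathcal R(z)\|^2\le\tfrac1{16}\|y-\mathcal R(z)\|^2.\tag{2}$$

Let $T$ be its mean duration in rounds, and put $\xi=\mu/\lambda$ and $W=\lceil\log_2(2/\xi)\rceil$. Algorithm 1 refines $W$ consecutive proximal steps simultaneously.

---

**Algorithm 1** One stage, starting from the profile $x$

1: Set $y^0=y^1=\dots=y^W=x$.

2: Repeat $8W$ times: for all $m=1,\dots,W$ in parallel, apply the rule to $(z,y)=(y^{m-1},y^m)$ and replace $y^m$ by the result.

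3: Start the next stage from $x^+=y^W$, and broadcast $x^+$.

---

*Lemma 2:* Under Assumptions 1–3, $E[\|x^+-x^*\|^2\mid x]\le e^{-\xi W/2}\|x-x^*\|^2$.

*Proof:* Fix $x$. Let $\delta=\|x-x^*\|$ and $s_m=(E\|y^m-\mathcal R^m(x)\|^2)^{1/2}$. Initially $s_m\le2\delta$, and $s_0=0$ throughout.

Each repetition uses fresh graphs. Hence (2), the nonexpansiveness of $\mathcal R$ and Minkowski's inequality give

$$s_m^+\le\tfrac14(s_m+s_{m-1})+s_{m-1}.$$

By induction, $s_m\le2\delta\,5^m2^{-i}$ after $i$ repetitions. Since $2^{-W}\le\xi/2$ and $\xi\le1$, at the end of the stage $s_W\le\frac\xi4(1+\xi)^{-W}\delta$.

By Lemma 1, the root mean square of $\|x^+-x^*\|$ is therefore at most $(1+\xi/4)(1+\xi)^{-W}\delta\le e^{-\xi W/4}\delta$. ∎

It remains to find a rule with a large ratio $\xi/T$. The first rule accounts for the term $1/\tau$.

*Lemma 3:* Under Assumptions 1–3, there is a refinement rule with $\lambda=6L$ and $T\le33\tau$.

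*Proof:* Player 1 sends $(z,y)$ and waits for $B\lceil32\tau/B\rceil$ rounds. Player $j$ returns $y_j^+=P_{\mathcal X_j}[z_j-F_j(y)/\lambda]$. If this reply is missing, $y_j^+=y_j$. By Markov's inequality, each reply is missing with probability at most $1/32$. Lemma 1 then yields (2), because $1/36+1/32<1/16$. ∎

The second rule works inside a block. Given integers $\Delta\ge1$ and $M\ge0$, put $H=2^M$ and partition the players into

$$A_0=\{j:t_j\le\Delta\},\qquad A_m=\{j:2^{m-1}\Delta<t_j\le2^m\Delta\},\qquad A_\infty=\{j:t_j>H\Delta\},$$

where $1\le m\le M$. Player 1 belongs to $A_0$. Write $A_{<m}$ and $A_{\le m}$ for the corresponding unions, and let $A=A_{\le M}$.

The method keeps one anchor $u^m$ for each time scale. Put $\Phi(x)=F(x)+\lambda(x-z)$ and $\eta_m=2^{-m}/(8L)$. For $j\in A_m$, define

$$\Phi^m_j(x)=\Phi_j(x)+2L\sum_{i=m+1}^M2^{-i}(x_j-u^i_j).\tag{3}$$

---

**Algorithm 2** Multi-rate extragradient, with input $(z,y)$

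Set $x=u^0=\dots=u^M=y$ and call Sweep($M$). Return the mean $y^+$ of the $H$ recorded profiles $x^1,\dots,x^H$.

Sweep($m$):

1: Let $\tilde x$ equal $u^m$ on $A_{\le m}$ and $x$ elsewhere.

2: For $j\in A_m$, set $x_j\leftarrow P_{\mathcal X_j}[u^m_j-\eta_m\Phi^m_j(\tilde x)]$.

3: If $m=0$, record $x$. Otherwise call Sweep($m-1$) twice. Let "avg" denote the mean over the $2^m$ profiles $x^t$ recorded in this step.

4: For $j\in A_m$, set $u^m_j\leftarrow P_{\mathcal X_j}[u^m_j-\eta_m\,\mathrm{avg}\,\Phi^m_j(x^t)]$.

5: For $j\in A_{<m}$, set $u^m_j\leftarrow\mathrm{avg}\,x^t_j$.

---

*Remark 2:* The extra terms in (3) damp the fast players on every slower scale. This damping pays for the outdated predictions of the slow players. The scales contribute additively, so the loss is only logarithmic. The design builds on sliding methods [14], [15] and on the unequal weighting of players in [9]. The parallel refinement in Algorithm 1 follows the idea of time-parallel integration [16].

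*Lemma 4:* Let Assumptions 1 and 2 hold, and let $\lambda\le L$. Put $\bar y=\mathcal R(z)$ and $e=y-\bar y$. For every partition, Algorithm 2 satisfies

$$\|y^+-\bar y\|^2\le\frac{2L}{\lambda H}\Big(M\|e\|^2+4\sum_{m=0}^M4^m\|e\|_{A_m}^2\Big)+\Big(1+\frac{L^2}{\lambda^2}\Big)\|e\|^2_{A_\infty}.\tag{4}$$

*Proof:* Consider one call of Sweep($m$), which changes $u^m$ from $u$ to $u^+$. During the call, $\Phi^m$ is a fixed $4L$-Lipschitz map. The recorded profiles agree with each other on $A_m$, and they agree with $\tilde x$ outside $A_{\le m}$. Hence

$$\|\mathrm{avg}\,\Phi^m(x^t)-\Phi^m(\tilde x)\|^2_{A_m}\le16L^2\,\mathrm{avg}\|x^t-u\|^2_{A_{\le m}}.$$

Apply part 2) of Lemma 1 on $A_m$ and multiply by $4^{m+1}L$. The negative term $-4^{m+1}L\|x^t-u\|^2_{A_m}$ absorbs the $A_m$ part of the error term. Summing over the profiles of this call, we obtain

$$\sum_t\langle\Phi^m(x^t),x^t-\bar y\rangle_{A_m}\le4^{m+1}L\big(\|u-\bar y\|^2_{A_m}-\|u^+-\bar y\|^2_{A_m}\big)+L\,\mathrm{avg}\|x^t-u\|^2_{A_{<m}}.\tag{5}$$

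Step 5, Jensen's inequality and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$2^{1-m}L\sum_t\langle x^t-u,x^t-\bar y\rangle_{A_{<m}}\ge L\big(\mathrm{avg}\|x^t-u\|^2_{A_{<m}}+\|u^+-\bar y\|^2_{A_{<m}}-\|u-\bar y\|^2_{A_{<m}}\big).\tag{6}$$

Subtract (6) from (5) and sum over all calls. The left sides of (6) cancel the extra terms of (3), and the anchor distances telescope. Thus

$$\sum_{t=1}^H\langle\Phi(x^t),x^t-\bar y\rangle_A\le LM\|e\|^2+4L\sum_{m=0}^M4^m\|e\|^2_{A_m}.$$

Let $x'$ equal $x^t$ on $A$ and $\bar y$ on $A_\infty$. Then $\langle\Phi(x'),x'-\bar y\rangle\ge\lambda\|x^t-\bar y\|_A^2$ and $\|\Phi(x^t)-\Phi(x')\|_A\le L\|e\|_{A_\infty}$. Young's inequality gives

$$\langle\Phi(x^t),x^t-\bar y\rangle_A\ge\frac\lambda2\|x^t-\bar y\|_A^2-\frac{L^2}{2\lambda}\|e\|^2_{A_\infty}.$$

Now (4) follows from Jensen's inequality and the fact that $y^+=y$ on $A_\infty$. ∎

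The error $e$ is unknown, so (4) is useful only if every player has a small mean square latency. The next lemma extracts from (1) a single test on the graph that achieves this for all players at once.

*Lemma 5:* Let Assumption 3 hold, let $\zeta\ge4$, and suppose that $v_0>16\zeta/\tau$. There are a weight vector $p$ and a number $\alpha\in[1,B/\zeta]$ such that

$$\omega:=P\{\sigma_p\le\alpha\}\ge\frac{\alpha v_0}{16\ell},\qquad E[t_j^2\mid\sigma_p\le\alpha]\le6\ell\alpha^2\quad\text{for all }j.\tag{7}$$

*Proof:* Let $\varphi(s)=s^{-1}(1-2s/B)_+^2$. This function is continuously differentiable, with $\varphi'(s)=-s^{-2}(1-4s^2/B^2)_+$. Choose $p$ to minimize $E\varphi(\sigma_p)$, and put

$$\sigma=\sigma_p,\qquad\theta=(1-4\sigma^2/B^2)_+,\qquad V=E[\theta/\sigma].$$

Then $V\ge E\varphi(\sigma)\ge v_0/4$. The derivative toward each vertex of the simplex is nonnegative at $p$, which means that

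$$E[\theta\,t_j^2/\sigma^3]\le V\quad\text{for all }j.\tag{8}$$

Suppose that $E[\theta/\sigma;\,\sigma>B/\zeta]\ge V/2$. Since $\theta>0$ forces $\sigma<B/2$, (8) gives $E[\theta/\sigma;\,t_j=B]\le V/4$. Hence $(\zeta/B)P\{t_j<B\}\ge V/4$ for every $j$. A block with $t_j<B$ contains a round trip to $j$, so $\tau\le4\zeta/V\le16\zeta/v_0$. This contradicts the hypothesis.

Therefore $E[\theta/\sigma;\,\sigma\le B/\zeta]\ge V/2$. The $\ell$ intervals $(\alpha/2,\alpha]$ with $\alpha=2^{-i}B/\zeta$, $0\le i<\ell$, cover $[1,B/\zeta]$. One of them contributes at least $V/(2\ell)$. For this interval, $\alpha\ge1$ and $\omega\ge\alpha V/(4\ell)$.

Finally, $\theta\ge3/4$ when $\sigma\le\alpha$. Thus (8) gives $E[t_j^2;\,\sigma\le\alpha]\le\frac43\alpha^3V\le6\ell\alpha^2\omega$. ∎

*Theorem 1:* Let Assumptions 1–3 hold and $\kappa\ge B$. With a suitable refinement rule, the latest profile $x^{(j)}(k)$ that player $j$ has received from Algorithm 1 by round $k$ satisfies

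$$\limsup_{k\to\infty}\frac1k\ln\|x^{(j)}(k)-x^*\|\le-\frac{c\,v}{\kappa\,\ell^{7/2}}\quad\text{almost surely, for every }j.$$

Moreover, $\mathcal K(\varepsilon)\le C\ell^{7/2}(\kappa/v)\ln(2/\varepsilon)$ for $0<\varepsilon<1$.

*Proof:* Put $\gamma=704\ell$ and $\zeta=40\gamma\ell^{3/2}$. We first exhibit a rule with

$$\xi/T\ge cv/(\kappa\ell^{7/2}).\tag{9}$$

If $v_0\le16\zeta/\tau$, then $v\le17\zeta/\tau$ and Lemma 3 suffices.

Otherwise $v\le2v_0$. Take $p$ and $\alpha$ from Lemma 5, and set $\Delta=\lceil\sqrt{6\ell}\,\alpha\rceil\le4\sqrt\ell\,\alpha$. Let $H=2^M$ be the largest power of two with $5\ell H\Delta\le B$. Then $M\le\ell$ and

$$H\ge\frac{B}{10\ell\Delta}\ge\frac{\gamma B}{\zeta\alpha}\ge\gamma .$$

Set $\lambda=\gamma L/H$. Since $\gamma\le H\le B\le\kappa$, we have $\mu\le\lambda\le L$.

The rule is as follows.

- At the start of a block, player 1 sends a probe that every player answers. After $H\Delta$ rounds it knows the partition.
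- It then runs Algorithm 2. Each of the $2^{M-m}$ calls of Sweep($m$) needs two exchanges of $2^m\Delta$ rounds. Including the probe, the total is $(2M+3)H\Delta\le B$ rounds.
- At the end of the block, the probe has revealed every $t_j$. If $\sigma_p\le\alpha$, player 1 returns $y^+$. Otherwise it discards $y^+$ and repeats in the next block.

Thus $T=B/\omega$, and the accepted graph has the conditional law in (7), under which $Et_j^2\le\Delta^2$. We have $4^m\le1+4t_j^2/\Delta^2$ for $j\in A_m$, and $P\{j\in A_\infty\}\le H^{-2}$. Taking expectations in (4) gives

$$E\|y^+-\bar y\|^2\le\Big(\frac{2(M+20)}\gamma+\frac2{\gamma^2}\Big)\|e\|^2\le\frac{44\ell}{\gamma}\|e\|^2=\frac1{16}\|e\|^2 .$$

This is (2). Also,

$$\frac\xi T=\frac{H\omega}{\gamma\kappa B}\ge\frac{\omega}{\zeta\kappa\alpha}\ge\frac{v_0}{16\ell\zeta\kappa},$$

which proves (9).

By Lemma 2, the mean square relative error after $n$ stages is at most $e^{-\xi Wn/2}$. The stage durations are i.i.d. with mean $8WT$. The Borel–Cantelli lemma and the strong law of large numbers give player 1 an almost sure decay exponent of at least $\xi/(32T)$.

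A broadcast misses player $j$ during $\lceil32\tau/B\rceil$ blocks with probability at most $1/32$, independently over disjoint periods. The copy held by $j$ is therefore $O(\ln k)$ rounds old almost surely, and it obeys the same bound.

For the last claim, stop after $n=\lceil4\ln(2/\varepsilon)/(\xi W)\rceil$ stages. Apply Markov's inequality to the error and to the duration. With probability at least $1/2$, the relative error is at most $\varepsilon$ and the duration is at most $32WTn$. Since $W\le2/\xi$, (9) completes the proof. ∎

We now turn to the lower bound. For a weight vector $p$, write $p(D)=\sum_{j\in D}p_j$ and define

$$S_p(k)=\min\sum_np(D(I_n))^{-1/2}.\tag{10}$$

The minimum is over partitions of $\{1,\dots,k\}$ into windows $I_n$ with $p(D(I_n))\ge1/(4B^2)$. Such partitions exist, because no round trip fits into a single round.

The hard game is built as follows. Suppose that $\kappa\ge80B$, and scale the costs so that $L=5$ and $\mu=5/\kappa$. Let $Y$ have the orthonormal basis $e_{ij}$, $0\le i<\ell$, $1\le j\le N$. Put $g_i=2^{-i}$, so that $\mu\le g_i/4$, and define

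$$f_i=\sum_{j\ge2}\sqrt{p_j}\,e_{ij},\qquad a_i=\sqrt{1-\mu^2}\,e_{i1}+\mu f_i,\qquad d_i=g_ia_i+f_i,\qquad h_i=g_i+2\mu .$$

Let $\bar h=\sum_ih_i$, and let $\Lambda$ multiply $e_{ij}$ by $((g_i-\mu)/\bar h)^{1/2}\le1$. Set

$$a=\sum_ia_i,\qquad w=\Lambda a,\qquad\rho=\|w\|^2=1-3\mu\ell/\bar h .$$

Player 1 chooses $x_1=u=(u_0,\dots,u_K)$ with $u_r\in Y^{\otimes r}$, where the depth $K$ is fixed later. On a tensor, $\Lambda$, $d_i^\top$ and $e_{ij}^\top$ act on the last factor. On scalars, $\Lambda$ is the identity. For $0\le r<K$ and $0\le i<\ell$, let

$$(\Gamma_1u)_{r,i}=d_i^\top u_{r+1}-h_i\Lambda u_r,\qquad(\Gamma_ju)_{r,i}=e_{ij}^\top u_{r+1}\quad(j\ge2).$$

Put $C_2=\mathrm{col}(\Gamma_1,\Gamma_2)$ and $C_j=\Gamma_j$ for $j\ge3$. The strategies are unconstrained, and the costs are

$$\begin{aligned}J_1&=\tfrac\mu2\|u\|^2+\tfrac{\bar h}2\|\Lambda u_K\|^2-(\mu+\bar h)u_0+\sum_{j\ge2}\langle x_j,C_ju\rangle,\\ J_j&=\tfrac\mu2\|x_j\|^2-\langle x_j,C_ju\rangle,\qquad j\ge2.\end{aligned}\tag{11}$$

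*Remark 3:* The vector $d_i$ mixes the useful direction $a_i$ with one decoy $e_{ij}$ for each other player, and only player $j$ can remove its decoy. While a set $D$ is out of reach, the remaining decoys have norm about $\sqrt{p(D)}$. They then mask every direction with $g_i\le\sqrt{p(D)}$. The square root was suggested by an analogy with quantum search [17]. Revealing a solution one level at a time is the classical device behind the lower bounds in [7], [8].

*Lemma 6:* The game (11) satisfies Assumptions 1 and 2. Its NE satisfies $\Lambda u^*_r=w^{\otimes r}$ and $\|x^*\|^2\le4\ell/(1-\rho)$.

*Proof:* The symmetric part of the Jacobian of $F$ lies between $\mu I$ and $I$. The $d_i$ are orthogonal with norm at most 2, and $\sum_ih_i^2\le3$. Hence $\|\Gamma_1\|\le2+\sqrt3$. Since $\sum_{j\ge2}\Gamma_j^\top\Gamma_j\preceq I$, the skew part has norm less than 4. This proves the first claim.

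Take $u_0=1$, $u_{r+1}=w^{\otimes r}\otimes a$ and $x_j=C_ju/\mu$, so that $F_j=0$ for $j\ge2$. Since $\langle d_i,a\rangle=g_i+\mu$,

$$(\Gamma_1u)_{r,i}=-\mu w^{\otimes r},\qquad(\Gamma_ju)_{r,i}=\mu\sqrt{p_j}\,w^{\otimes r}.$$

Level 0 of $F_1$ equals $\mu+\bar h-(\mu+\bar h)=0$. For $1\le r\le K$, level $r$ of $F_1$ equals

$$w^{\otimes(r-1)}\otimes\Big(\mu a+\bar h\Lambda^2a-\sum_i(d_i-f_i)\Big)=0 .$$

So this profile is the NE. Its squared norm is $1+3\ell\sum_{r<K}\rho^r$. ∎

Given sets $D_1,D_2,\dots\subseteq\{2,\dots,N\}$, let $Z_n\subseteq Y$ be spanned by all $d_i$ and all $e_{ij}$ with $j\ge2$, $j\notin D_n$. Put $E_{r,0}=\{0\}$. For $n\ge1$, put $E_{0,n}=\mathbb R$ and

$$E_{r+1,n}=E_{r,n-1}\otimes Y+E_{r,n}\otimes Z_n .$$

Let $E_n=\bigoplus_{r=0}^KE_{r,n}$. This space will contain what player 1 can discover in $n$ windows.

*Lemma 7:*

1) The spaces $E_n$ increase with $n$. For every $j\ge2$, $C_j^\top C_jE_{n-1}\subseteq E_n$. If $j\notin D_n$, then $C_j^\top C_jE_n\subseteq E_n$.

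2) Suppose that $p(D_m)\ge1/(4B^2)$ for $m\le n$. For all sufficiently large $K$,

$$\mathrm{dist}^2(u^*,E_n)\ge\frac{\|x^*\|^2}{8\ell}\exp\Big(-\frac{120\ell}\kappa\sum_{m=1}^np(D_m)^{-1/2}\Big).$$

*Proof:* 1) Induction on $r$ gives $E_{r,n-1}\subseteq E_{r,n}$, and hence

$$E_{r,n}\otimes Z_n\subseteq E_{r+1,n}\subseteq E_{r,n}\otimes Y\subseteq E_{r+1,n+1}.\tag{12}$$

The map $\Lambda$ preserves $Z_n$, so it preserves every $E_{r,n}$. Because $d_i\in Z_n$, (12) shows that $\Gamma_1^\top\Gamma_1$ preserves $E_n$.

For $j\ge2$, the map $\Gamma_j^\top\Gamma_j$ sends $E_{r+1,n}$ into $E_{r,n}\otimes\mathrm{span}\{e_{ij}:0\le i<\ell\}$. By (12), this space lies in $E_{r+1,n+1}$. It lies in $E_{r+1,n}$ when $j\notin D_n$.

2) Let $\beta_n=\mathrm{dist}^2(w,Z_n)$ and $q_{r,n}=\mathrm{dist}^2(w^{\otimes r},E_{r,n})$. The orthogonal decomposition

$$E_{r+1,n}=(E_{r,n-1}\otimes Z_n^\perp)\oplus(E_{r,n}\otimes Z_n)$$

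gives $q_{r+1,n}=\beta_nq_{r,n-1}+(\rho-\beta_n)q_{r,n}$. Also $q_{r,0}=\rho^r$, and $q_{0,n}=0$ for $n\ge1$. Summing over $r$ and iterating in $n$ yields

$$\sum_{r=0}^\infty q_{r,n}=\frac1{1-\rho}\prod_{m=1}^n\Big(1+\frac{1-\rho}{\beta_m}\Big)^{-1}.\tag{13}$$

To bound $\beta_m$, put $\pi=p(D_m)$. Since $g_{\ell-1}\le1/(2B)$, there is an $i$ with $\sqrt\pi/2<g_i\le\sqrt\pi$. After the coordinates $e_{ij}$ with $j\ge2$, $j\notin D_m$ are removed, the vectors $a_i$ and $d_i$ become the plane vectors

$$\big(\sqrt{1-\mu^2},\ \mu\sqrt\pi\big)\qquad\text{and}\qquad\big(g_i\sqrt{1-\mu^2},\ (1+g_i\mu)\sqrt\pi\big).$$

Consequently,

$$\mathrm{dist}^2(a_i,Z_m)=\frac{(1-\mu^2)\pi}{g_i^2(1-\mu^2)+(1+g_i\mu)^2\pi}\ge\frac{1-\mu}2\ge\frac38 .$$

Both $w$ and $Z_m$ split orthogonally over $i$. Hence $\beta_m\ge\frac38(g_i-\mu)/\bar h\ge\sqrt\pi/(8\bar h)$, and so $(1-\rho)/\beta_m\le120\ell/(\kappa\sqrt\pi)$.

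Finally, $\Lambda$ is nonexpansive and preserves $E_n$, so $\mathrm{dist}^2(u^*,E_n)\ge\sum_{r\le K}q_{r,n}$. For large $K$ this is at least half of (13). Lemma 6 and the inequality $1+s\le e^s$ finish the proof. ∎

*Theorem 2:* Let $(\mathcal G_k)$ be any random sequence of digraphs. Fix an integer $B\ge1$ with $\kappa\ge80B$, a weight vector $p$, and positive integers $k$ and $Q$. There are strategy dimensions with the following property. For every algorithm with at most $Q$ gradient evaluations, some unconstrained quadratic game satisfying Assumptions 1 and 2, with $x(0)=0\ne x^*$, forces the output after $k$ rounds to obey

$$\|\hat x-x^*\|^2\ge\frac{\|x^*\|^2}{16\ell}\exp\Big(-\frac{120\,\ell\,S_p(k)}\kappa\Big)\tag{14}$$

with probability at least $9/10$.

*Proof:* There are finitely many sequences $D_1,\dots,D_n$ with $n\le k$. Choose one depth $K$ for which part 2) of Lemma 7 holds for all admissible ones. Let $\mathcal H$ be the profile space of (11). Fix the graphs and the random seed of the algorithm. Let $I_1,\dots,I_{\bar n}$ attain the minimum in (10), and put $D_n=D(I_n)$.

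*Step 1: Ordering the evaluations.* Call the computation of a player after a given round an *event*. Assign each event to the window of its round, and the initial events to $I_1$. One event *precedes* another if they are equal or information can pass from the first to the second. List the events of $I_n$ in three groups:

(a) those preceded by no event of player 1 in $I_n$;

(b) those that both follow and precede events of player 1 in $I_n$;

(c) the remaining events.

With each group in chronological order, this list respects causality. Player 1 occurs only in (b), and no player of $D_n$ occurs in (b).

Define the product subspace $\mathcal S_n=E_n\times\prod_{j\ge2}C_jE_n$. Obtain $\mathcal S_n'$ from it by replacing $C_jE_n$ with $C_jE_{n-1}$ for $j\in D_n$. Then $\mathcal S_{n-1}\subseteq\mathcal S_n'\subseteq\mathcal S_n$. Attach these three spaces to the groups (a), (b) and (c), respectively.

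By (11) and part 1) of Lemma 7, each attached space $\mathcal S$ is closed under the gradients of its group. That is, if player $j$ occurs in the group and $x\in\mathcal S$, then $F_j(x)$ belongs to the $j$th factor of $\mathcal S$.

*Step 2: Hiding the coordinates.* We use a random rotation, in the manner of [18]. Take $\nu=20(Q+1)\dim\mathcal H$ uncoupled copies of (11), and retain the linear term only in the first copy. The profile space is $\mathcal H\otimes\mathbb R^\nu$, and the NE is $x^*\otimes b$, where $b$ is the first coordinate vector. Rotate the strategy space of each player $j$ by an independent Haar orthogonal map $U_j$, and let $U=\mathrm{diag}(U_j)$. These operations preserve Assumptions 1 and 2.

Treat the output as a last query. At any point of the list, let $R_j$ be spanned by the images under $U_j^\top$ of the $j$th components of all earlier queries and of all earlier gradients of player $j$. The history is determined by the restrictions of the $U_j$ to the $R_j$. Given these restrictions, the $U_j$ are independent and uniform among their orthogonal extensions.

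Hence, for the next query $x$, the vector $U_j^\top x_j$ can be generated as an element of $R_j$ plus a multiple of the projection of a fresh Gaussian vector onto $R_j^\perp$. One standard Gaussian element of $\mathcal H\otimes\mathbb R^\nu$ per query suffices.

Sample these $Q+1$ elements in advance and view them as matrices with $\nu$ columns. Let $O\subseteq\mathbb R^\nu$ be the span of all their rows. The linear part of the unrotated pseudo-gradient preserves $\mathcal H\otimes O$. By Step 1 and induction along the list,

$$\prod_jR_j\subseteq\mathcal S\otimes b+\mathcal H\otimes O,$$

where $\mathcal S$ is the currently attached space. In particular, $U^\top\hat x\in\mathcal S_{\bar n}\otimes b+\mathcal H\otimes O$. Applying $I\otimes P_{O^\perp}$ gives

$$\|\hat x-U(x^*\otimes b)\|\ge\mathrm{dist}(u^*,E_{\bar n})\,\|P_{O^\perp}b\| .$$

The law of $O$ is rotation invariant and $\dim O\le\nu/20$. Thus $E\|P_Ob\|^2\le1/20$, and $\|P_{O^\perp}b\|^2\ge1/2$ with probability at least $9/10$. On this event, Lemma 7 gives (14) for the rotated game.

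The law of $U$ depends on neither the graphs nor the seed. By Fubini's theorem, some fixed $U$ gives (14) with probability at least $9/10$ over the graphs and the seed. ∎

We can now state the main theorem.

*Theorem 3:* Let Assumption 3 hold and $\kappa\ge80B$. For all $\varepsilon$ below a positive threshold depending only on $B$,

$$\frac{c}{\ell^{3/2}}\cdot\frac\kappa v\ln\frac1\varepsilon\ \le\ \mathcal K(\varepsilon)\ \le\ C\ell^{7/2}\cdot\frac\kappa v\ln\frac1\varepsilon .$$

*Proof:* The upper bound follows from Theorem 1.

For the lower bound, we first show that, for any weight vector $p$, one block can be partitioned in (10) at cost at most $6\sqrt\ell\,B/\sigma_p$. This is clear for $B=1$.

For $B\ge2$, we have $t_j\ge2$ for all $j\ge2$. Let $\pi(t)=p(\{j:t_j\ge t\})$. Choose $t$ to maximize $t^2\pi(t)$ among the powers of two in $[2,B]$. Summing over these powers gives $\sigma_p^2\le4\ell\,t^2\pi(t)$. Comparison with $t=2$ gives $\pi(t)\ge4/B^2$.

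Cut the block into at most $3B/t$ windows of at most $t-1$ rounds each. Every such window has $p(D(I))\ge\pi(t)$. The total cost is at most $3B/(t\sqrt{\pi(t)})\le6\sqrt\ell\,B/\sigma_p$.

Now choose $p$ so that the expectation in (1) is at most $v$, and let $j^*$ attain the maximum defining $\tau$. Let $p'$ be the average of $p$ and the point mass at $j^*$. Then $\sigma_{p'}\ge\sigma_p/\sqrt2$.

Divide time into *cycles*, each ending with the first block by which a round trip to $j^*$ has been completed within the cycle. The cycle lengths are i.i.d. with mean $\tau$. Let $k$ be a multiple of $B$. A fresh round trip started after round $k$ would end any unfinished cycle, so the expected overshoot is at most $\tau$. By Wald's identity, the expected number of cycles meeting $\{1,\dots,k\}$ is at most $k/\tau+1$.

In each cycle, merge all blocks before the last into one window, truncated at $k$ if necessary. This window has $j^*\in D(I)$, so it costs at most $\sqrt2$ under $p'$. The last block costs at most

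$$9\sqrt\ell\,\frac B{\sigma_p}\le9\sqrt\ell\Big(4+\frac{B\,\mathbf 1\{\sigma_p\le B/4\}}{\sigma_p}\Big).$$

Bound the sum of the indicator terms by their sum over all $k/B$ blocks. This gives $E\,S_{p'}(k)\le47\sqrt\ell\,(vk+1)$. Hence $S_{p'}(k)\le188\sqrt\ell\,(vk+1)$ with probability at least $3/4$.

Let $k$ be $\mathcal K(\varepsilon)$ rounded up to a multiple of $B$. The last event and (14) hold together with probability greater than $1/2$, so they intersect the success event of Problem 1. Since $v\le2$ and $\kappa\ge80B$, we obtain

$$2\ln\frac1\varepsilon\le\ln(16\ell)+C\ell^{3/2}\Big(\frac{v\,\mathcal K(\varepsilon)}\kappa+1\Big).$$

This proves the lower bound for small $\varepsilon$. ∎

*Remark 4:* The proof of Theorem 2 conditions on the whole graph sequence. The lower bound therefore persists if the players know all future graphs and pool their information to form the output. In particular, choosing player 1 as coordinator loses at most a power of $\ell$.

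*Remark 5:* At $B=1$, Theorem 1 gives linear convergence with constant steps and without weight balance, the two extensions proposed in [1]. That case needs only Lemmas 2 and 3. The multi-rate method, the selection of graphs and the multi-scale hard game are needed when graphs persist.

**Numerical example:** We evaluate (1) analytically for four networks with bidirectional links and $B\ge70$. No simulation is involved. Two estimates are convenient. If $Et_j^2\le s^2\le B^2/64$ for all $j$, Markov's inequality gives $v\ge3/(8s)$. For uniform $p$, we have $v\le1/B+E[1/\sigma_p]$.

1) In a star centered at player 1, all links fail together with probability $1/2$. Then $v=1/4+1/(2B)$.

2) In the same star, with $N-1$ even, a uniformly random half of the links fail. Then $v_0=0$ and $v=1/(2B)$. Each link behaves exactly as in 1), yet the speed is smaller by a factor of order $B$.

3) In a star with $B$ leaves, exactly one uniformly random link fails. The two estimates show that $v$ is of order $B^{-1/2}$. The graph is never connected, so waiting for all players permits at most one exchange per block. In contrast, $Et_j<3$ for every $j$. The speed is polynomially far from what either observation suggests.

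4) Let $N-1=m^3$ and $B\ge8m$. A uniformly random ordered set of $m$ players forms a path attached to player 1, and all other players are adjacent to player 1. Then $Et_j^2\le8$, so $v>1/8$. If any one realization is kept forever, then $v=1/B+1/(2m)$. For $\kappa\ge80B$, redrawing thus gains a factor of order $N^{1/3}$, up to a power of $\ell$.

**Conclusion:** For strongly monotone Lipschitz games with $\kappa\ge80B$, the speed (1) determines the dimension-free round complexity of NE seeking on every network satisfying Assumption 3, up to a power of $\log(4B)$. We have not optimized the constants or that power. It remains open whether the same rate can be reached without knowing the law or with short messages, and what replaces (1) for general Markov graph processes.
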